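# A Cost-Independent Subpolynomial Approximation for the Capacity Inverse Minimum Cost Flow Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a network and a feasible flow $\hat x$, the *capacity inverse minimum cost flow problem* asks for a smallest change of the arc capacities that makes $\hat x$ optimal. Güler and Hamacher proved that the rectilinear ($L_1$) version is $\mathcal{APX}$-hard and asked how well it can be approximated. We give a randomized algorithm with expected polynomial running time and ratio $2^{O(\sqrt{\log m})}$, where $m$ bounds the numbers of nodes and arcs. The ratio depends neither on the costs nor on the capacities, which may be arbitrary integers in binary encoding.

We first obtain this ratio for directed length-bounded cuts with a polynomially bounded length bound. We then show that every approximation algorithm for that problem carries over to the inverse problem with arbitrary costs, at the price of a polynomial increase in size and a factor $O(\log^2 m)$. For the capacity inverse minimum cost tension problem on $n$ nodes we give an $O(n^{2/3}\log^{1/3}S)$-approximation, where $S\ge2$ bounds the sum of the absolute values of the integer costs.

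**Keywords:** inverse problems, minimum cost flows, negative cycles, length-bounded cuts, approximation algorithms

## 1 Introduction

In inverse optimization a solution is prescribed, and the data have to be adjusted as little as possible until this solution is optimal. We study this question for the minimum cost flow problem on a directed graph $(N,A)$,

$$\min\Big\{\sum_{(i,j)\in A}c_{ij}x_{ij}\;:\;\sum_{j}x_{ij}-\sum_{j}x_{ji}=b(i)\ \ \forall i\in N,\quad 0\le x\le u\Big\}.$$

If the costs are adjusted under the $L_1$ norm, the inverse problem is a linear program, as shown by Ahuja and Orlin [2]. Güler and Hamacher [13] adjust the capacities instead. They prove that the rectilinear version, denoted R-IMCF, contains the feedback arc set problem. As future work they propose approximation algorithms for R-IMCF and extensions to tensions and regular matroids.

The feedback arc set problem has an $O(\log n\log\log n)$-approximation by Seymour [21] and Even et al. [9]. A recent preprint [19] shows that every constant ratio is $\mathcal{NP}$-hard for the equivalent feedback vertex set problem. The algorithms of [9, 21] do not apply to R-IMCF, where only the negative cycles have to be destroyed. Bérczi et al. [4] study the deletion of negative cycles from the parameterized point of view.

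R-IMCF also contains the length-bounded cut problem. For unit lengths, Baier et al. [3] obtain the ratio $O(\min\{n^{2/3},\sqrt m\})$ on graphs with $n$ nodes and $m$ edges, and they show that the natural linear relaxation has a polynomial gap. Chlamtáč and Kolman [8] improve the known ratios for fixed length bounds. Lee [16] proves that every constant ratio is Unique Games hard. We know of no published ratio $m^{o(1)}$ for either problem.

Our main result is a $2^{O(\sqrt{\log m})}$-approximation for R-IMCF in expected polynomial time. The proof has to overcome two difficulties.

The first is the weakness of the natural relaxation. We round a relaxation on triples of nodes, in the spirit of Sherali and Adams [22]. The rounding uses distances defined by the conditional value-at-risk formula of Rockafellar and Uryasev [20], and random shifts as in Miller, Peng and Xu [18].

The second is the size of the costs. Cost scaling, as in Tardos [23] and Goldberg and Tarjan [10], may need polynomially many phases, and paying for an approximate solution in each phase would destroy the ratio. We arrange the phases so that every arc is charged in only $O(\log m)$ of them. This part uses the convex decomposition idea of Carr and Vempala [7] and the round-or-cut method of Carr et al. [6]. It also uses region growing [17, 21], charged to the smaller side as in decremental graph algorithms [5].

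Section 2 gives the combinatorial formulation. Section 3 treats length-bounded cuts with small length bounds. Section 4 reduces R-IMCF to that case and proves the main theorem. Section 5 deals with tensions, and Section 6 lists what remains open.

## 2 Problem Definition

All costs are integers, $\log$ is the binary logarithm, and $z^+=\max\{z,0\}$. We use the following standard fact [1]. A graph has no negative cycle if and only if it has a *potential* $\pi$ with $\pi(q)-\pi(p)\le c_e$ for all arcs $e=(p,q)$. If there are at most $m$ nodes and $|c_e|\le L$, then $\pi$ can be chosen with values in $\{0,\dots,mL\}$.

We work with two deletion problems. In both, some arcs are *fixed*. The others are *deletable* and have weights $w_e\ge0$.

- *Negative cycle deletion (NCD):* Given a directed graph $G$ with costs $c$, find a minimum weight set $D$ of deletable arcs such that $G\setminus D$ has no negative cycle.
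- *Length-bounded cut (LBC):* Given a directed graph with integer lengths $\ell_e\ge0$, nodes $s,t$ and an integer $\Lambda\ge1$, find a minimum weight set of deletable arcs whose removal makes the distance from $s$ to $t$ at least $\Lambda$.

**Proposition 1** ([13]). *R-IMCF is equivalent to NCD on the residual graph of $\hat x$, where the backward arcs are fixed and a forward arc $(i,j)$ has weight $u_{ij}-\hat x_{ij}$.*

Feasibility can be tested by removing all deletable arcs, so we assume it throughout. The optimal weight is denoted by $\mathrm{OPT}$. Removing all deletable arcs of weight zero settles the case $\mathrm{OPT}=0$.

An NCD instance has *size* $m\ge2$ if it has at most $m$ nodes and at most $m$ arcs. It has *small costs* if also $|c_e|\le100m^5$ for all $e$. An LBC instance has *size* $\nu\ge2$ if its number of nodes, its number of arcs and $\Lambda$ are all at most $\nu$.

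## 3 Length-Bounded Cuts With Small Length Bounds

Consider a chain of $2k$ pairs of parallel arcs. Each pair has a deletable arc of length 0 and weight 1, and a fixed arc of length 1. For $\Lambda=k$ we have $\mathrm{OPT}=k$, although the value $1/k$ on each deletable arc covers all short paths fractionally. We therefore use a stronger relaxation.

A *local potential* $\varphi$ with values in $\{0,\dots,\Delta\}$ gives, for every set of at most three nodes, a joint probability distribution of their values. These distributions must agree on common subsets. Each probability and expectation below that involves $\varphi$ refers to at most three nodes. A vector $y$ on the arcs is *$\Delta$-admissible* if there is such a $\varphi$ with $\varphi(s)=0$ and $\varphi(t)=\Delta$ surely, and

$$\Pr[\varphi(q)-\varphi(p)>\ell_e]\le y_e\qquad\forall e=(p,q).\tag{1}$$

These conditions form a linear system of size polynomial in the graph and in $\Delta$.

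Until Lemma 4, we fix a graph with at most $\nu$ nodes and arcs, an integer $1\le\Delta\le\nu$, and a $\Delta$-admissible $y$ together with its $\varphi$. We assume that each $y_e$ is either 0 or at least $1/\nu$. Put

$$K=2^{\lceil\sqrt{\log\nu}\,\rceil+6},\qquad X_{pq}=(\varphi(q)-\varphi(p))^+,$$

and note that $K/8\ge\log\nu+6$. For integers $i,j\ge0$ define

$$d_{ij}(p,q)=\min_{T\ge0}\Big\{T+K^{j}\,\mathbb E\big[(\min\{X_{pq},K^{i+3}\}-T)^+\big]\Big\}.\tag{2}$$

Informally, we truncate $X_{pq}$ at $K^{i+3}$ and average its largest outcomes, of total probability $K^{-j}$. Part (c) of the next lemma splits $d_{ij}$ locally into a part with smaller outcomes and a part with rarer outcomes.

**Lemma 2.**

(a) *We have $d_{ij}(p,p)=0$, and $d_{ij}$ satisfies the directed triangle inequality.*

(b) *Every arc $e=(p,q)$ satisfies $d_{ij}(p,q)\le\ell_e+K^{i+j+3}y_e$.*

(c) *Let $i\ge1$, let $a$ be a node, and put*
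$$g(v)=K\big(d_{ij}(a,v)-d_{i-1,j}(a,v)\big).$$
*If $d_{ij}(a,p)$ and $d_{ij}(a,q)$ are at most $K^{i+1}$, then $g(q)-g(p)\le d_{i,j+1}(p,q)$.*

**Proof:** Write $R=K^{i+3}$ and $Y_{pq}=\min\{X_{pq},R\}$. In the joint distribution of $a,p,q$ we have $Y_{aq}\le Y_{ap}+Y_{pq}$. Hence

$$(Y_{aq}-T_1-T_2)^+\le(Y_{ap}-T_1)^++(Y_{pq}-T_2)^+,$$

which gives (a). For (b), take $T=\ell_e$ in (2) and use (1).

For (c), put $R'=K^{i+2}$ and let $v$ satisfy $d_{ij}(a,v)\le R'/K$. For $T\le R'$ we have

$$(Y_{av}-T)^+=(\min\{X_{av},R'\}-T)^++(Y_{av}-R')^+.$$

The minima defining $d_{ij}(a,v)$ and $d_{i-1,j}(a,v)$ are both attained in $[0,R']$. Therefore

$$g(v)=K^{j+1}\,\mathbb E[(Y_{av}-R')^+].$$

Let $\beta=\Pr[X_{aq}>R']$. A minimizer $T$ for $d_{ij}(a,q)$ satisfies $T\le R'/K$ and $T+K^j\beta(R'-T)\le R'/K$. This forces $\beta\le K^{-j-1}$. For every $T'\ge0$,

$$(Y_{aq}-R')^+-(Y_{ap}-R')^+\;\le\;Y_{pq}\,\mathbf 1[X_{aq}>R']\;\le\;T'\,\mathbf 1[X_{aq}>R']+(Y_{pq}-T')^+.$$

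Take expectations, multiply by $K^{j+1}$, and minimize over $T'$.

□

The following construction replaces an arbitrary Lipschitz function by distances from single centers. This is why three nodes suffice in the relaxation, however deep the later recursion is.

**Covering Algorithm:** The input consists of indices $i,j$, a subgraph $H$, and a function $f$ on its nodes. With $d=d_{ij}$ and $\eta=K^i$, we require

$$f(q)-f(p)\le d(p,q)\ \text{ for all nodes }p,q\text{ of }H,\qquad d(p,q)\le\ell_e+\eta\ \text{ for all arcs }e=(p,q)\text{ of }H.\tag{3}$$

1. For each node $a$ of $H$, draw independently $\sigma_a\in\{0,\dots,K/8\}$ with $\Pr[\sigma_a\ge r]=2^{-r}$ for $r=0,\dots,K/8$.
2. Put $\Psi_a(v)=f(a)+2d(a,v)-\eta\sigma_a$ and $\Psi(v)=\min_a\Psi_a(v)$. Call $a$ *active* at $v$ if $\Psi_a(v)\le\Psi(v)+6\eta$.
3. For each node $a$ and integer $k$, let $H_{a,k}$ be formed by the arcs $(p,q)$ of $H$ such that $a$ is active at $p$ and at $q$, and $2k\eta<\Psi(q)\le(2k+6)\eta$.

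A function *rises* by $z$ along a path if its value at the last node exceeds its value at the first node by at least $z$.

**Lemma 3.**

(a) *Every node $v$ of $H_{a,k}$ satisfies $d(a,v)\le K\eta$.*

(b) *The expected number of subgraphs $H_{a,k}$ containing a given arc is at most 400.*

(c) *Let $f$ rise by $K\eta/2$ along a path $P$ in $H$. Then there are $K/8$ consecutive integers $k$, each with a node $a_k$ and a subpath $P_k$ of $P$, such that:*

- *$d(a_k,\cdot)$ rises by $\eta$ along $P_k$;*
- *$P_k$ lies in $H_{a_k,k}$, or $\ell(P_k)>\eta$;*
- *$\sum_k\min\{\ell(P_k),h\}\le4\ell(P)$ for all $0\le h\le\eta$.*

**Proof:** By (3), $\Psi_a(v)\ge f(v)+d(a,v)-K\eta/8$. Also $\Psi_v(v)\le f(v)$, so

$$f(v)-K\eta/8\le\Psi(v)\le f(v).\tag{4}$$

If $a$ is active at $v$, it follows that $d(a,v)\le K\eta/8+6\eta\le K\eta$. This proves (a).

For (b), fix nodes $a,q$ and all shifts except $\sigma_a$. There is a least integer $r\ge0$ such that $\sigma_a\ge r$ would make $a$ active at $q$. If $\sigma_a\ge r+7$, then $a$ is the unique minimizer at $q$. So if $r+7\le K/8$, the probability that $a$ is active is at most $2^7$ times the probability that it is the unique minimizer. Otherwise that probability is at most $2^{6-K/8}\le1/\nu$. Summing over $a$, at most 129 nodes are active at $q$ in expectation. An arc with head $q$ admits three values of $k$, and (b) follows.

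For (c), inequality (4) shows that $\Psi$ rises by $3K\eta/8$ along $P$. Hence there are $K/8$ consecutive integers $k$ for which $\Psi$ is at most $2k\eta$ at the first node of $P$ and at least $(2k+2)\eta$ at the last.

For such a $k$, start $P_k$ at the last node of $P$ with $\Psi\le2k\eta$, and let $a=a_k$ attain the minimum at that node. End $P_k$ at the first later node with $\Psi_a\ge(2k+2)\eta$. This node exists because $\Psi_a\ge\Psi$. Then $d(a,\cdot)$ rises by $\eta$ along $P_k$, and every arc $e=(p,q)$ of $P_k$ satisfies

$$\Psi(p)\le\Psi_a(p)<(2k+2)\eta,\qquad\Psi(q)>2k\eta.\tag{5}$$

Suppose $\ell(P_k)\le\eta$. Then (3) gives $\Psi_a(q)\le\Psi_a(p)+4\eta<(2k+6)\eta$. So $a$ is active at all nodes of $P_k$, and $P_k$ lies in $H_{a,k}$.

Finally, every arc $e=(p,q)$ satisfies $\Psi(q)\le\Psi(p)+2\ell_e+2\eta$. By (5), it lies on at most $3+\ell_e/\eta$ of the paths $P_k$. Thus

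$$\sum_k\min\{\ell(P_k),h\}\le\sum_{e\in P}\min\{\ell_e,h\}\,(3+\ell_e/\eta)\le4\ell(P).$$

□

**Blocking Algorithm** $\mathrm{BLOCK}(H,a,i,j)$: All nodes $v$ of $H$ must satisfy $d_{ij}(a,v)\le K^{i+1}$.

1. IF $i=0$, draw $\theta\in[0,1)$ uniformly. Delete each arc $(p,q)$ of $H$ that has length zero and satisfies $\lfloor d_{0j}(a,p)+\theta\rfloor<\lfloor d_{0j}(a,q)+\theta\rfloor$. STOP.
2. Delete from $H$ all arcs with $y_e>K^{-j-4}$. IF $K^{j+4}>\nu$, STOP.
3. Cover $H$ with indices $(i-1,j)$ and $f=d_{i-1,j}(a,\cdot)$. Call $\mathrm{BLOCK}(H_{a',k},a',i-1,j)$ for every nonempty $H_{a',k}$.
4. Cover $H$ with indices $(i,j+1)$ and $f=g$ from Lemma 2(c). Draw a uniform residue modulo $K/8$. Call $\mathrm{BLOCK}(H_{a',k},a',i,j+1)$ for every nonempty $H_{a',k}$ whose $k$ has this residue.

Lemma 2 and Step 2 guarantee (3) in both coverings. Lemma 3(a) guarantees the precondition of each recursive call.

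**Lemma 4.** *There is a $\gamma=2^{O(\sqrt{\log\nu})}$ with the following property. In expected polynomial time one can sample an arc set whose removal makes the distance from $s$ to $t$ at least $\Delta/\gamma$, and which contains each arc $e$ with probability at most $\gamma y_e$.*

**Proof:** Choose $I$ with $K^I\le\Delta<K^{I+1}$. Call BLOCK on the whole graph with center $s$ and indices $(I,0)$. This is allowed because $d_{I0}(s,v)\le\Delta$ for all $v$. The output consists of all arcs deleted by any call. All calls have $i,j\le\log_K\nu\le\sqrt{\log\nu}$.

*Distance.* Put $h_i=(K/32)^i$. Consider a call $\mathrm{BLOCK}(H,a,i,j)$ and a path $P$ in $H$ that avoids the output. We claim that $\ell(P)\ge h_i$ whenever $d_{ij}(a,\cdot)$ rises by $K^i$ along $P$. We use induction from the leaves of the recursion.

If $i=0$, the rounded value in Step 1 increases on some arc of $P$. This arc was not deleted, so it has length at least 1.

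If the call stops in Step 2, then $y_e=0$ for all arcs of $P$. Lemma 2(a) and (b) give $\ell(P)\ge K^i\ge h_i$.

Otherwise we use $d_{ij}(a,\cdot)=d_{i-1,j}(a,\cdot)+g/K$, which leaves two cases.

- The function $d_{i-1,j}(a,\cdot)$ rises by $K^i/2$. Apply Lemma 3(c) to Step 3. By induction, each $P_k$ has length at least $h_{i-1}$. Hence $4\ell(P)\ge(K/8)h_{i-1}$, that is, $\ell(P)\ge h_i$.
- The function $g$ rises by $K^{i+1}/2$. Apply Lemma 3(c) to Step 4. One of the consecutive integers $k$ has the chosen residue. By induction, $\ell(P)\ge\ell(P_k)\ge h_i$.

This proves the claim. Since $d_{I0}(s,t)=\Delta\ge K^I$, every surviving path from $s$ to $t$ has length at least $h_I\ge\Delta/(32^IK)$.

*Probability.* Let $n_{ij}$ be the expected number of calls with indices $(i,j)$ whose graph contains $e$. Then $n_{I0}=1$. For the other indices, Lemma 3(b) gives

$$n_{ij}\le400\,n_{i+1,j}+\frac{3200}{K}\,n_{i,j-1},$$

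where terms out of range are zero. Hence $n_{ij}\le3600^{I-i+j}K^{-j}$.

One such call deletes $e$ with probability at most $K^{j+4}y_e$. This is clear for Step 2, and follows from Lemma 2(a) and (b) for Step 1. So the total probability is at most

$$K^4y_e\sum_{i,j}3600^{I-i+j}=2^{O(\sqrt{\log\nu})}\,y_e.$$

The bound on $n_{ij}$ also shows that the expected number of calls is polynomial. Each call takes polynomial time. In Step 1 it suffices to sample one of polynomially many intervals for $\theta$.

□

**Theorem 5.** *LBC instances of size $\nu$ can be approximated within $2^{O(\sqrt{\log\nu})}$ in expected polynomial time.*

**Proof:** Guess the largest weight $W$ in an optimal solution, and declare all heavier arcs fixed. Minimize $w\cdot y$ over all $\Lambda$-admissible $y$ with $y_e=0$ on fixed arcs and $y_e\ge1/\nu$ on the others. The distances from $s$ in an optimal solution, truncated at $\Lambda$, form a deterministic local potential. So the minimum is at most $\mathrm{OPT}+W\le2\,\mathrm{OPT}$. Let $y$ and $\varphi$ attain it.

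Repeat the following while $\operatorname{dist}(s,t)<\Lambda$ in the current graph. Put

$$\pi(v)=\min\{\operatorname{dist}(s,v),\operatorname{dist}(s,t)\},\qquad\Delta=\Lambda-\pi(t).$$

The reduced lengths $\ell_e+\pi(p)-\pi(q)$ are nonnegative integers. Truncating $\varphi-\pi$ to $[0,\Delta]$ shows that $y$ is $\Delta$-admissible for these lengths. Delete the set given by Lemma 4.

Each repetition multiplies $\Delta$ by at most $1-1/\gamma$, so there are at most $\gamma\ln\nu+1$ of them. No fixed arc is deleted, and the expected weight is at most $\gamma(\gamma\ln\nu+1)\,w\cdot y$. Rerun the procedure until the weight is at most twice this bound. Return the best solution over all guesses.

□

## 4 R-IMCF With Arbitrary Costs

We first reduce small costs to LBC.

**Lemma 6.** *An NCD instance of size $m$ with small costs can be transformed in polynomial time into an acyclic LBC instance of size $m^{O(1)}$, such that every $\rho$-approximate solution of the latter yields a $2\rho$-approximate solution of the former.*

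**Proof:** Put $L=100m^5$, $M=mL$ and $\kappa=2mM$. Take nodes $s$, $t$, and $(v,k)$ for all nodes $v$ of $G$ and $0\le k\le\kappa$. The arcs are:

- fixed arcs $s\to(v,0)$ and $(v,\kappa)\to t$ of length 0;
- fixed arcs $(v,k-1)\to(v,k)$ of length $L$;
- for each arc $e=(p,q)$, copies $(p,k-1)\to(q,k)$ of length $L+c_e$, with the status and weight of $e$.

Let $\Lambda=\kappa L-M$. An optimal NCD solution has a potential with values in $[0,M]$. Hence deleting all copies of its arcs solves the LBC instance with weight $\kappa\,\mathrm{OPT}$.

Conversely, remove an LBC solution and put $\pi_k(v)=\operatorname{dist}(s,(v,k))-kL$. These integers satisfy

$$0=\pi_0(v)\ge\pi_1(v)\ge\dots\ge\pi_\kappa(v)\ge-M.$$

So $\pi_k\ne\pi_{k-1}$ for at most $mM=\kappa/2$ indices $k$. For every other $k$, the function $\pi_k$ is a potential for the arcs whose $k$-th copy survives. The copies deleted in that layer therefore solve NCD. The cheapest such layer carries at most a fraction $2/\kappa$ of the weight.

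□

Now let $G$ be an NCD instance of size $m$ with arbitrary costs, and let $D^*$ be an optimal solution. Assume that we have a $\rho$-approximation algorithm for instances of size $m$ with small costs.

A *candidate* is a vector $y$ with $y_e=0$ on fixed arcs and $y_e\ge1/m$ on deletable arcs. To *reject* $y$ means to produce a linear inequality that $y$ violates and that every $y'\ge\mathbf 1_{D^*}$ satisfies.

**Lemma 7.** *Let $y$ be a candidate. Let $H$ be a subgraph of $G$ with small costs $\hat c$, such that $H\setminus D^*$ has no $\hat c$-negative cycle. With polynomially many calls of the approximation algorithm, one can either reject $y$ or find a list of NCD solutions of $(H,\hat c)$ in which each arc $e$ occurs with relative frequency at most $3\rho y_e$.*

**Proof:** We make $T=m\lceil\log m\rceil$ calls. Let $n_e$ count the earlier answers that contain $e$. In the next call, give each deletable arc of $H$ the weight

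$$\omega_e=\frac1{y_e}\Big(1+\frac1{my_e}\Big)^{n_e},$$

and let $F$ be the answer. Then $\omega\cdot y'\ge\omega(F)/\rho$ for all $y'\ge\mathbf 1_{D^*}$. If $y$ violates this inequality, we reject it.

Otherwise, adding $F$ to the list increases $\omega\cdot y$ by $\omega(F)/m\le(\rho/m)\,\omega\cdot y$. Initially $\omega\cdot y\le m$. Since $1+z\ge2^z$ on $[0,1]$, at the end we have

$$2^{n_e/(my_e)}\le\omega\cdot y\le m\exp(\rho T/m).$$

This gives $n_e/T\le3\rho y_e$.

□

The next algorithm maintains a solution $D$ and a working graph $H$ on all nodes of $G$. To *delete* an arc is to remove it from $H$ and add it to $D$. To *drop* an arc is only to remove it from $H$. Components are strongly connected components. Put $\tau=1/(100\rho)$.

**Scaling Algorithm:** The input is a candidate $y$ with $w\cdot y>0$.

1. Set $H=G$, $D=\emptyset$ and $\mu=\max\{1,\max_e|c_e|\}$. Delete all arcs with $y_e>\tau$.
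2. IF $\mu<1/m$, STOP and output $D$. Otherwise find $\pi$ with $c^\pi_e:=c_e+\pi(p)-\pi(q)\ge-\mu$ for all arcs $e=(p,q)$ of $H$. Drop the arcs with $c_e^\pi>m\mu$.
3. Delete arcs until all $y$-distances within each component of $H$ are at most $\tau$, as described in the proof of Lemma 9. Drop the arcs between components. The resulting components are the *components of this phase*.
4. Put $\delta=\mu/(100m^4)$ and $\hat c_e=\lceil c_e^\pi/\delta\rceil$. Apply Lemma 7. IF it rejects $y$, STOP.
5. Call two nodes *close* if $H$ contains walks between them in both directions, each with at most $m$ arcs, of total $y$-length at most $2\tau$ and total $\hat c$-cost at most $3m$. Empty walks are allowed. In each component, choose a root $r$ that is close to as many nodes as possible. The *core* of the component consists of the nodes that are close to some node close to $r$.
6. For each core node $v$, fix walks $P_v$ from $r$ to $v$ and $Q_v$ from $v$ to $r$, of total $y$-length at most $4\tau$ and total $\hat c$-cost at most $6m$. Select members of the list from Step 4 such that, for every ordered pair $p,q$ in a common core (including $p=q$), some selected member avoids $P_p$ and $Q_q$.
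7. Delete each arc that belongs to a selected member and has an end outside the cores. Set $\mu:=7m\delta$. GO TO Step 2.

One pass through Steps 2–7 is a *phase*. Lemma 7 applies in Step 4, because $|\hat c_e|\le100m^5$ and $\hat c\ge c^\pi/\delta$. Closeness is decided by dynamic programming over the number of arcs and the $\hat c$-cost. The walks in Step 6 are concatenations of the walks that witness closeness.

The selection in Step 6 is greedy. Let $E$ be the set of arcs of $H$ with an end outside the cores. A uniformly random member of the list meets $P_p\cup Q_q$ with probability at most $3\rho\cdot8\tau<1/4$. Its expected weight within $E$ is at most $3\rho\sum_{e\in E}w_ey_e$. By Markov's inequality, some member serves at least half of the pairs not yet served and has at most twice this weight within $E$. So $2\log m+1$ members suffice, and Step 7 deletes weight at most

$$6\rho\,(2\log m+1)\sum_{e\in E}w_ey_e.\tag{6}$$

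**Lemma 8.** *After polynomially many phases, the scaling algorithm rejects $y$ or outputs a feasible solution.*

**Proof:** We show two invariants: every negative cycle of $G\setminus D$ lies in $H$, and every cycle $C$ of $H$ satisfies $c(C)\ge-\mu|C|$. The second invariant guarantees that $\pi$ exists in Step 2.

A cycle of $H$ through an arc dropped in Step 2 has positive cost. An arc dropped in Step 3 lies on no cycle of $H$. This proves the first invariant.

The second holds initially. Let $C$ be a cycle that survives Step 7. If $C$ has no core node, it avoids every selected member, and so $\hat c(C)\ge0$.

Otherwise, cut $C$ at its core nodes. Consider a resulting segment $U$ from $p$ to $q$. We claim that some member of the list avoids the closed walk $P_pUQ_q$.

- If $U$ has an interior node, all its arcs lie in $E$. Since they survived, $U$ avoids every selected member, and Step 6 provides the required member.
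- If $U$ is a single arc, the closed walk has $y$-length at most $9\tau$. A random member meets it with probability at most $27\rho\tau<1$.

Hence the closed walk has nonnegative $\hat c$-cost. Since $\hat c(Q_q)\le6m-\hat c(P_q)$, we obtain

$$\hat c(U)\ge\hat c(P_q)-\hat c(P_p)-6m.$$

Summing over the segments gives $\hat c(C)\ge-6m|C|$. In both cases,

$$c(C)=c^\pi(C)\ge\delta\,(\hat c(C)-|C|)\ge-7m\delta\,|C|.$$

Each phase multiplies $\mu$ by $7/(100m^3)$. So the number of phases and the encoding lengths of all numbers are polynomial in the input length. When $\mu<1/m$, every cycle of $H$ has integer cost greater than $-1$, and $D$ is feasible.

□

**Lemma 9.** *The scaling algorithm deletes arcs of total weight $O(\rho\log^2m)\,w\cdot y$.*

**Proof:** Step 1 deletes weight at most $w\cdot y/\tau$.

*Step 3.* Suppose a component $Z$ has nodes $a,v$ with $\operatorname{dist}_y(a,v)>\tau$. Within $Z$, the out-ball of radius $\tau/2$ around $a$ and the in-ball of that radius around $v$ are disjoint. So one of them has at most $|Z|/2$ nodes. By symmetry, let it be the out-ball.

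For $0\le z\le\tau/2$, let $B_z$ be the out-ball of radius $z$ around $a$ in $Z$, and put

$$V(z)=\frac{w\cdot y}{m}+\sum_{e=(p,q)\text{ in }Z,\ p\in B_z}w_e\min\{y_e,\ z-\operatorname{dist}_y(a,p)\}.$$

Apart from finitely many $z$, the derivative $V'(z)$ is at least the weight of the arcs of $Z$ leaving $B_z$. None of these arcs is fixed, since fixed arcs have $y$-length zero. As $V(\tau/2)\le(m+1)V(0)$, there is a $z$ for which this weight is at most

$$\frac{2\ln(m+1)}{\tau}\Big(\frac{w\cdot y}{m}+\sum_{e\text{ has an end in }B_z}w_ey_e\Big).$$

We find such a ball by enumeration and delete the arcs of $Z$ leaving it.

This operation increases the number of components, so it happens at most $m$ times over all phases. It also at least halves the component of every node in $B_z$. Hence each node lies in at most $\log m$ such balls. In total, Step 3 deletes weight $O(\tau^{-1}\log^2m)\,w\cdot y$.

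*Step 7.* By (6), it suffices to show that each node is outside the cores in only $O(\log m)$ phases. Let $Z'$ be a component of phase $k+2$, and let $Z\supseteq Z'$ be the component of phase $k$ containing it. Subscripts denote phases.

Any two nodes of $Z'$ are joined in both directions by paths of $y$-length at most $\tau$. By Step 2 of phase $k+2$, the resulting closed walk has $c$-cost at most

$$2m^2\mu_{k+2}=2m^2\cdot\frac{7}{100m^3}\cdot7m\delta_k\le\delta_k.$$

Since $H$ only loses arcs, this walk was present in Step 5 of phase $k$. Its $\hat c$-cost in that phase was at most $1+2m\le3m$. Thus the nodes of $Z'$ were pairwise close in phase $k$.

Suppose $|Z'|>|Z|/2$. By its choice, the root of $Z$ was then close to more than $|Z|/2$ nodes, and hence to a node of $Z'$. So all of $Z'$ belonged to the core of $Z$.

Consequently, if a node is outside the cores in phase $k$, its component is at least halved by phase $k+2$, provided that this phase exists. A node is therefore outside the cores in at most $2\log m+2$ phases.

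□

**Theorem 10.** *Suppose that acyclic LBC instances of size $\nu$ can be approximated within $\alpha(\nu)$, where $\alpha$ is nondecreasing and computable in polynomial time. Then NCD instances of size $m$ with arbitrary costs can be approximated within $O(\alpha(m^{O(1)})\log^2m)$, using polynomially many calls and deterministic polynomial additional time.*

**Proof:** Lemma 6 provides $\rho=2\alpha(m^{O(1)})$. Guess the largest weight $W>0$ in $D^*$ and declare all heavier arcs fixed. Since $W\le\mathrm{OPT}\le mW$, we can also guess $B\in[\mathrm{OPT},2\,\mathrm{OPT}]$ among the numbers $2^kW$.

Run the ellipsoid method [11] in the coordinates of the deletable arcs. At a query point $y$, first test $1/m\le y_e\le2$ and $w\cdot y\le3B$. If these constraints hold, run the scaling algorithm. If it rejects $y$, use its inequality as the cutting plane.

All these cutting planes are valid for the box $\mathbf 1_{D^*}+[1/m,2/m]^{m'}$, where $m'\le m$ is the number of deletable arcs. This box has volume at least $m^{-m}$. So after polynomially many iterations some query point is not cut off. By Lemmas 8 and 9, the scaling algorithm then returns a solution of weight $O(\rho\log^2m)\,B$.

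We give every pair of guesses this number of iterations and return the best solution found.

□

Proposition 1 and Theorems 5 and 10 give the main result.

**Theorem 11.** *There is a randomized algorithm with expected polynomial running time that, for every feasible R-IMCF instance with at most $m$ nodes and arcs, returns a solution within a factor $2^{O(\sqrt{\log m})}$ of the optimum. The factor is independent of the costs, the capacities and the given flow.*

The same holds for every NCD instance, which has two further consequences.

**Corollary 12.** *The guarantee of Theorem 11 also holds for:*

(a) *deleting a minimum weight set of inequalities to make a system of $m$ difference constraints feasible;*

(b) *LBC in directed or undirected graphs, with the lengths and $\Lambda$ given in binary.*

**Proof:** Part (a) is NCD expressed through potentials. For (b), add a fixed arc from $t$ to $s$ of cost $-\Lambda$. The negative cycles then correspond to the paths from $s$ to $t$ of length less than $\Lambda$. Replacing each undirected edge by two opposite arcs loses at most a factor 2.

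□

## 5 The Capacity Inverse Minimum Cost Tension Problem

A *tension* on a directed graph with $n$ nodes is a vector of the form $\theta_{pq}=\pi(q)-\pi(p)$. The minimum cost tension problem minimizes $c\cdot\theta$ subject to finite bounds $\underline\theta\le\theta\le\overline\theta$. Inverse tension problems were studied by Güler [12]. We consider the version in which a feasible $\hat\theta$ must be made optimal by changing the bounds as little as possible in the $L_1$ norm.

Let $b(v)$ be the net outflow of the vector $c$ at the node $v$. By linear programming duality, $\hat\theta$ is optimal if and only if some vector $z$ with net outflows $b$ satisfies two conditions: $z_e>0$ only where the lower bound is tight, and $z_e<0$ only where the upper bound is tight.

The inverse problem is therefore a fixed-charge flow problem. Each arc $e=(p,q)$ offers two uncapacitated arcs: $(p,q)$ at the price $\hat\theta_e-\underline\theta_e$, and $(q,p)$ at the price $\overline\theta_e-\hat\theta_e$. We must *open* a cheapest set of arcs that can route $b$. Joormann and Pfetsch [15] study the closely related problem of dropping bounds from an infeasible flow system.

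An analogue of Theorem 11 is unlikely here. Take a directed Steiner tree instance, and let $c$ be a flow sending one unit from the root to each terminal. Put $\hat\theta=0$, let $-\underline\theta$ be the arc prices, and make $\overline\theta$ prohibitively large. The resulting inverse problem is the given Steiner problem. Hajiaghayi and Yun [14, Theorem 1.3] show that a randomized polynomial-time $2^{O(\sqrt{\log n})}$-approximation for it would give a randomized fixed-parameter algorithm for Clique. A sublinear ratio is nevertheless possible when the costs are not too large.

Let $S=\max\{2,\sum_e|c_e|\}$ and $k=\lceil(n/\ln S)^{1/3}\rceil$. Add a source $s$ and a sink $t$, joined to the supply and demand nodes by free arcs of capacity $|b(v)|$. The total supply is at most $S$.

**Augmentation Algorithm:**

1. Guess $B\in[\mathrm{OPT},2\,\mathrm{OPT}]$ as in Theorem 10. Open all arcs of price at most $B/k$.
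2. Compute a maximum flow on the open arcs, and let $\Delta$ be the supply not yet routed. IF $\Delta=0$, GO TO Step 4.
3. Form an auxiliary graph from the unopened arcs with their prices. Add a free arc $(p,q)$ whenever the residual network can send $\Delta/(k+1)^2$ units from $p$ to $q$. Open the priced arcs of a cheapest path from $s$ to $t$, and GO TO Step 2. IF there is no such path, discard the guess.
4. Find a basic feasible flow for $b$ on the open arcs, and keep only the arcs it uses.

**Theorem 13.** *The best solution over all guesses is found in polynomial time and has price $O(n^{2/3}\log^{1/3}S)\cdot\mathrm{OPT}$.*

**Proof:** Consider the correct guess and put $\lambda=\Delta/(k+1)^2$. Fewer than $k$ arcs of an optimal solution are unopened. The difference between its flow and the current flow decomposes into cycles and into paths from $s$ to $t$ of total value $\Delta$. These use only residual arcs and those unopened arcs.

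Split the paths at the unopened arcs. The resulting segments have at most $(k+1)^2$ different pairs of endpoints. Call a pair *weak* if its segments have total value less than $\lambda$. The paths containing a weak pair have total value less than $\Delta$, so some path contains none. This path yields a path of price at most $\mathrm{OPT}$ in the auxiliary graph.

After Step 3, every cut between $s$ and $t$ is crossed by an arc of the chosen auxiliary path. Its residual capacity is therefore at least $\lambda$. So the integer $\Delta$ decreases by at least $\Delta/(k+1)^2$, and Step 3 is executed at most $(k+1)^2\ln S+1$ times. If $k=1$, it is not executed at all.

A basic flow uses at most $n-1$ arcs, so the arcs kept from Step 1 cost at most $nB/k$. By the choice of $k$, both contributions are $O(n^{2/3}\log^{1/3}S)\cdot\mathrm{OPT}$.

□

## 6 Conclusions and Future Work

The rectilinear capacity inverse minimum cost flow problem can be approximated within $2^{O(\sqrt{\log m})}$ in expected polynomial time, however large its numerical data are. Up to a polynomial change of size and a factor $O(\log^2m)$, it is as approximable as the length-bounded cut problem in acyclic graphs with small length bounds.

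We have not obtained a polylogarithmic ratio. The blocking algorithm loses a power of $K$ and a constant factor on each of $O(\log_K\nu)$ levels, and our choice of $K$ balances these losses. By Theorem 10, any improvement of Section 3 would carry over to arbitrary costs.

For tensions, it remains open whether the dependence on $S$ can be removed and the exponent $2/3$ lowered. We also do not know a ratio $m^{1-\varepsilon}$ for flows in general regular matroids, which would cover all totally unimodular systems.
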